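# Single-Mode Unbounded Search for a Unimodal Maximum Loses Exactly One of p ≥ 4 Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Verkhovsky's parallel search for the maximizer of a unimodal function on $(0,\infty)$ has two modes, scanning and detecting. We determine the cost of merging them. A *single-mode* algorithm is deterministic and keeps only its best point, the value there, and one signed step. In each round it evaluates a fixed pattern of $p$ points, moves to the winner, and multiplies the step by a factor that depends only on the winner's index.

Let $u(p)$ be the classical optimal factor by which $p$ processors shrink the interval of uncertainty per round. For every $p\ge4$, the best worst-case factor of a convergent single-mode algorithm is exactly $u(p-1)$. Examples show that this fails for $p=2,3$. For $p=1$, where the class contains Rosenbrock's success–failure rule, the best factor is $1.3562\ldots$, the square root of the tribonacci constant. Consequently, a single mode suffices to improve the leading term of Verkhovsky's bound if $p\ge2$, but cannot match it if $p=1$.

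**Keywords:** Adversarial Minimax Analysis, Direct Search, Lower Bound, Parallel Algorithm, Step-Size Adaptation, Unbounded Search, Unimodal Function

## 1. Introduction and Problem Statement

An experimenter who tunes a parameter with no known upper bound needs long steps to reach the optimum and short steps to locate it. Verkhovsky [1] assigns these tasks to two modes. His algorithm scans until the maximizer is enclosed in a finite interval, and then switches permanently to a detecting rule. Many practical methods have no such switch: one rule lengthens or shortens the step according to which trial point was best. We ask how fast such a method can be.

On a finite interval, minimax search was solved by Kiefer [2] for one processor, and by Avriel and Wilde [3] and Karp and Miranker [4] for $p$ processors; see also [5]. The optimal asymptotic reduction factor per round is the positive root $u(p)$ of

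$$u^2=\lceil p/2\rceil\,u+\lfloor p/2\rfloor+1. \tag{1.1}$$

Thus $u(1)=\varphi=(1+\sqrt5)/2$ and $u(2r)=r+1$.

The algorithm of [1] locates a maximizer in $(n-1,n]$ in $2\log_{u(p)}n+O(1)$ rounds. (The abstract of [1] uses the base $\lceil p/2\rceil+1\ge u(p)$; see its Section 6 and Proposition A.2 for odd $p$.) Unrestricted algorithms can remove the factor 2 by scanning faster. This idea is due to Bentley and Yao [6], and Goldstein and Reingold [7] developed it for sequential unimodal search.

Methods with a single step rule include Rosenbrock's [8], which multiplies the step by $3$ after a success and by $-1/2$ after a failure. Direct search is surveyed in [9]. Linear convergence is known for the standard one-dimensional Nelder–Mead method on strictly convex functions with bounded level sets [10], and for a randomized success–failure rule on a class of positively homogeneous functions [11]. Those results analyze particular rules. We know of no earlier determination of the best worst-case rate over all patterns and multipliers.

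**Definition 1.1.** A function $f$ is *unimodal* with *maximizer* $s>0$ if it increases strictly on $[0,s]$ and decreases strictly on $[s,\infty)$. We regard $f(0)$ as given, and extend $f$ so that it increases strictly on $(-\infty,s]$.

**Definition 1.2.** A *single-mode algorithm* with $p$ processors consists of:

- a pattern $a_0<a_1<\dots<a_p$, with $a_c=0$ for some index $c$;
- nonzero real multipliers $\gamma_0,\dots,\gamma_p$;
- an initial step $\sigma_0\ne0$.

Its state is an *incumbent* $x$, initially $0$, and a step $\sigma$. In one *round* it evaluates $f(x+\sigma a_j)$ for all $j\ne c$. The *winner* is the index $j$ of the largest of the $p+1$ values. Ties go to $c$ if possible, and otherwise to the smallest index. The algorithm then sets

$$x:=x+\sigma a_j,\qquad \sigma:=\gamma_j\sigma .$$

Put $a_{-1}=-\infty$ and $a_{p+1}=+\infty$. The *interval of uncertainty* starts as $I_0=(0,\infty)$. A win of $j$ in state $(x,\sigma)$ intersects it with the open interval between $x+\sigma a_{j-1}$ and $x+\sigma a_{j+1}$. We write $x_m,\sigma_m,I_m$ for the values after $m$ rounds.

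As in the dynamical treatment of line search [12], we renormalize. The *relative interval* is $J=(I_m-x_m)/\sigma_m$, and a win of $j$ replaces it by

$$\bigl(J\cap(a_{j-1},a_{j+1})-a_j\bigr)/\gamma_j. \tag{1.2}$$

**Definition 1.3.** Let $E_m(n)$ be the supremum of $|I_m|$ over unimodal functions with $s\le n$. The algorithm is *convergent* if $E_m(n)\to0$ for every $n$. Its *rate* $\lambda$ is then the supremum of all $\mu\ge1$ such that $E_m(n)=O(\mu^{-m})$ for every $n$. Its *cost* and *cost coefficient* are

$$C(n)=\min\{m:E_m(n)\le1\},\qquad K=\limsup_{n\to\infty}\frac{C(n)}{\ln n}.$$

Let $\rho(p)$ be the supremum of the rates of convergent single-mode algorithms with $p$ processors.

We prove the following for this class.

1. If $p\ge4$, then $\rho(p)=u(p-1)$, and the infimum of $K$ is $1/\ln u(p-1)$ (Proposition 6.1).
2. $\rho(1)=\sqrt\tau$, where $\tau=1.8392\ldots$ satisfies $\tau^3=\tau^2+\tau+1$. Every algorithm with $p=1$ has $K>2/\ln\varphi$ (Proposition 3.2).
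3. For every $p\ge2$, some algorithm has $K<2/\ln(\lceil p/2\rceil+1)$, which improves on [1] (Proposition 4.1).
4. $\rho(p)>u(p-1)$ for $p=2,3$ (Proposition 7.1). We do not determine these two values.

**Table 1.1.** Optimal reduction factor per round.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Unrestricted, $u(p)$ | 1.618 | 2 | 2.732 | 3 | 3.791 | 4 | 4.828 |
| Single-mode, $\rho(p)$ | 1.356 | $\ge\sqrt3$ | $>2.04$ | 2.732 | 3 | 3.791 | 4 |

## 2. Single-Mode Search as a Game

### 2.1. Possible Outcomes

Call a finite sequence of winners *legal* if each winning point is the incumbent or lies in the current interval of uncertainty.

**Proposition 2.1.** Every unimodal function produces a legal sequence, and $s\in I_m$. Conversely, given a legal sequence of length $m$ and any $s\in I_m$, some unimodal function with maximizer $s$ produces that sequence.

*Proof.* By unimodality, $s$ lies strictly between the neighbors of the winner, and no point outside $I_m$ has a larger value than the incumbent.

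For the converse, assign values round by round, keeping them strictly increasing up to the incumbent and strictly decreasing after it. The current interval contains no evaluated point other than the incumbent. Hence the old values increase toward the prescribed winner from both sides. If the winner is new, give it a value above all old values. Fill in the other new values monotonically. Finally, treat $s$ as one more winner and extend piecewise linearly. ∎

### 2.2. The Scanning Run

In the *scanning run*, the rightmost of the $p+1$ points wins every round. This run is legal, and all its intervals are unbounded.

Replacing $(a_j,\gamma_j,\sigma_0)$ by $(-a_{p-j},\gamma_{p-j},-\sigma_0)$ only relabels the legal sequences. We call this *reflection*.

**Proposition 2.2.** A convergent algorithm has $|\gamma_c|<1$. After a reflection if necessary, it is of one of two types.

- **Type I.** Index $p$ wins every round of the scanning run after the first, and $g:=\gamma_p\ge1$.
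- **Type II.** Indices $0$ and $p$ win alternately in that run, $\gamma_0<0$, $\gamma_p\le-1$, and $g:=\sqrt{\gamma_0\gamma_p}\ge1$.

In both types $|\gamma_p|\ge1$ and $c\le p-1$. If $c=0$, then $\gamma_0<0$.

*Proof.* If $|\gamma_c|\ge1$ and $c$ always wins, all probes stay a fixed distance away from $0$, contradicting convergence.

In the scanning run the incumbents are unbounded, since otherwise $E_m(n)=\infty$ for some $n$ and all $m$. Thus $\sum|\sigma_m|=\infty$. The winner is $p$ when $\sigma>0$ and $0$ when $\sigma<0$. So either one of these indices wins from the second round on and has multiplier at least 1, or they alternate and have negative multipliers with product at least 1. Reflection gives the two types. Since $|\gamma_p|\ge1$, we have $c\ne p$.

After each win of $p$ in the scanning run, the relative interval is therefore the half-line

$$H=\{y:\ a_p+\gamma_py>a_{p-1}\},$$

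which contains a neighborhood of $0$. If $c=0$ and $\gamma_0>0$, further wins of $0$ never cut the part of the interval that corresponds to $y<0$. This again contradicts convergence. ∎

We use this normalization throughout, and call $g$ the *growth factor*.

### 2.3. The Adversary's Moves

The adversary protects a segment from $x$ to $x+\sigma y$. We call $y$ its *position*. A *move* consists of two choices:

- an index $j$ such that $j=c$ or $a_j$ lies strictly between $0$ and $y$;
- a point $v\in[a_{j-1},a_{j+1}]$ between $0$ and $y$, endpoints allowed.

The new position is $y'=(v-a_j)/\gamma_j$. In other words, $j$ wins and the adversary keeps the subsegment from $a_j$ to $v$.

Let $\ell_m(y)\le|y|$ be the supremum of the length kept after $m$ moves, measured in the original units. For fixed $\mu>1$, put

$$\psi(y)=\sup_{m\ge0}\mu^m\ell_m(y).$$

Then $\psi(0)=0$, $\psi(y)\ge|y|$, and $\psi$ is nondecreasing in $|y|$ on each side of $0$. Every move satisfies

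$$\psi(y)\ge\mu|\gamma_j|\,\psi(y'). \tag{2.1}$$

Call $\mu$ *feasible* if $\psi$ is finite on $H$.

**Proposition 2.3.** Suppose that $\Lambda>1$ and that no $\mu>\Lambda$ is feasible for a convergent algorithm. Then

$$\lambda\le\Lambda,\qquad K\ge\frac1{\ln g}+\frac1{\ln\Lambda},$$

where $1/\ln1=\infty$.

*Proof.* Let $y\in H$, and let round $k$ of the scanning run be won by $p$. Moves from $y$ continue this run legally, and the protected segment stays in the closure of the interval of uncertainty. By Proposition 2.1,

$$|\sigma_k|\,\ell_m(y)\le E_{k+m}(n_k),\qquad n_k=\lceil x_k+|\sigma_ky|+1\rceil. \tag{2.2}$$

Fixing $k$ shows that every $\mu\in(1,\lambda)$ is feasible. Hence $\lambda\le\Lambda$.

If $g=1$, then $x_k=O(k)$, so $K=\infty$. Let $g>1$. Then $|\sigma_k|=\Theta(g^k)$ and $n_k=O(g^k)$. If the bound on $K$ fails, choose $\mu>\Lambda$ with $K<1/\ln g+1/\ln\mu$. This gives

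$$C(n_k)\le k+k\ln g/\ln\mu+O(1).$$

By (2.2), $\ell_m(y)=O(g^{-k})$ whenever $m\ge k\ln g/\ln\mu+O(1)$. Successive admissible values of $k$ differ by at most 2, so $\ell_m(y)=O(\mu^{-m})$. Thus $\mu$ is feasible, a contradiction. ∎

## 3. Sequential Search: p = 1

By Proposition 2.2 and rescaling, we may take $a_0=0$, $a_1=1$ and $\gamma_0=-1/b$ with $b>1$. A win of 1 is a *success*, and a win of 0 is a *failure*.

Put $w=1/g$, and define $\chi=\chi(g)\in(\varphi,\tau]$ by

$$\chi^3-\chi^2-\chi=w. \tag{3.1}$$

### 3.1. The Algorithm

**Proposition 3.1.** Suppose that $\chi\le1+w$, which holds for $1\le g\le6/5$. The algorithm with $\sigma_0=1$, $\gamma_1=g$ and $b=g\chi$ is convergent and has rate at least $\sqrt\chi$.

*Proof.* The range of $g$ is checked in Appendix A1. Define

$$J_0=[-w,(\chi-1)w],\quad J_1=[-\chi(\chi-1),\chi],\quad J_2=[-b,b+1],\quad J_3=[-b,b^2].$$

By (1.2), a failure maps $[-\alpha,\beta]$ into $[-b\min(\beta,1),\,b\alpha]$. Equation (3.1) gives $b\chi(\chi-1)=b+1$. Hence a failure maps $J_\nu$ into $J_{\min(\nu+1,3)}$.

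A success maps $[-\alpha,\beta]$ into $[-w,(\beta-1)w]$. It is impossible in $J_0$. For $\nu\ge1$ it maps $J_\nu$ into $J_{\nu-1}$, because $\chi(\chi-1)>1$ and

$$(b^2-1)w=(b+1)(\chi-w)\le b+1.$$

If $s\le n$, the first failure occurs within $O(n)$ rounds and leaves the relative interval inside $J_3$. From then on, successes outnumber failures by at most 3. In $m$ further rounds, $|\sigma|$ is therefore multiplied by $O((g/b)^{m/2})=O(\chi^{-m/2})$. ∎

### 3.2. Optimality of Sequential Search

**Proposition 3.2.** Every convergent single-mode algorithm with $p=1$ and growth factor $g$ satisfies

$$\lambda\le\sqrt{\chi(g)},\qquad K\ge\frac1{\ln g}+\frac2{\ln\chi(g)}>\frac2{\ln\varphi}.$$

In particular $\rho(1)=\sqrt\tau$, attained by $\gamma_0=-1/\tau$ and $\gamma_1=1$.

*Proof.* The strict inequality is checked in Appendix A1. By Propositions 2.3 and 3.1, it remains to derive a contradiction from a feasible $\mu>\sqrt\chi$.

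The function $\psi$ is finite on $(0,\infty)$. In Type I this half-line lies in $H$. In Type II every positive position is reached by a failure from a negative one, and the negative positions lie in $H$. Put $\eta(y)=y/\psi(y)\in(0,1]$ for $y>0$. If $m$ moves from $y$ keep a segment of length $\ell$ and end at position $y'>0$, then (2.1) gives

$$\ell/\psi(y)\le\mu^{-m}\eta(y'). \tag{3.2}$$

**Type I.** Let $s_k=1+g+\dots+g^{k-1}$, with $s_0=0$, and let $d_k=1+w+\dots+w^{k-1}$. Thus $s_k=d_kg^{k-1}$. Define $k=k(y)$ by $s_k<y\le s_{k+1}$.

The segment $[s_k,y]$ survives $k$ successes followed by two failures. Hence

$$\frac{y-s_k}{\psi(y)}\le\mu^{-k-2}\eta(y'),\qquad y'=\frac{b^2(y-s_k)}{g^k}\le b^2. \tag{3.3}$$

For $k\ge1$, the segment $[s_{k-1},s_k]$ can be kept in two ways. Using $k$ successes and one failure ends at $X=b/g$. Using $k-1$ successes and two failures ends at $b^2$. Hence

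$$\frac{g^{k-1}}{\psi(y)}\le\mu^{-k-1}\varepsilon,\qquad \varepsilon=\min\{\eta(X),\eta(b^2)\}. \tag{3.4}$$

*Case 1: $X\le1$.* Let $R$ be the supremum of $\eta$ on $(0,b^2]$. By (3.3), $\varepsilon\le\eta(X)\le\mu^{-2}R$. Every $y\le b^2\le g^2$ has $k\le2$, and (3.3) and (3.4) give

$$\eta(y)\le(k\mu^{-k-3}+\mu^{-k-2})R.$$

Since $\mu>\sqrt\varphi$, the coefficients for $k=0,1,2$ are below $0.62$, $0.87$ and $0.99$. This contradicts $R>0$.

*Case 2: $X>1$.* Applying (3.4) at $y=X$ gives

$$X\ge\mu^{k(X)+1}g^{k(X)-1}>\chi. \tag{3.5}$$

Put

$$R=\sup\{\eta(y):k(y)\ge2\},\qquad \varepsilon'=\max\Bigl\{\varepsilon,\ \frac{R}{\mu(\chi-1)}\Bigr\}.$$

Let $k=k(y)\ge1$. We claim that

$$(y-s_k)/\psi(y)\le\mu^{-k-1}(\chi-1)\varepsilon'.$$

If $k(y')\ge2$, this follows from (3.3). Otherwise $y'\le1+g$, so (3.5) and (3.1) give

$$y-s_k\le g^{k-1}(1+w)/X^2\le g^{k-1}(\chi-1),$$

and the claim follows from (3.4).

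Adding $d_k$ times (3.4) to the claim yields

$$\eta(y)<\alpha_k\varepsilon',\qquad \alpha_k=\chi^{-(k+1)/2}(d_k+\chi-1). \tag{3.6}$$

Appendix A1 shows that

$$\alpha_1=1,\qquad \sqrt\chi\,(\chi-1)=\alpha_2\ge\alpha_3\ge\cdots,\qquad \alpha_5\le1. \tag{3.7}$$

Therefore $R\le\sqrt\chi(\chi-1)\varepsilon'<\mu(\chi-1)\varepsilon'$, which forces $\varepsilon'=\varepsilon$. So $\eta(y)<\varepsilon$ whenever $k(y)=1$ or $k(y)\ge5$.

Since $\eta(X)\ge\varepsilon$, we must have $k(X)\ge2$. By (3.5), $X\ge\mu^3g$. Using $\alpha_5\le1$, we obtain

$$b^2=g^2X^2>\chi^3g^4\ge d_5g^4=s_5.$$

Thus $k(b^2)\ge5$ and $\eta(b^2)<\varepsilon$, contrary to the definition of $\varepsilon$.

**Type II.** Here $\gamma_1=-Gb$, where $G=g^2\ge1$. Define $s_k$ and $k(y)$ with $G$ in place of $g$, and let $R=\sup_{y>0}\eta(y)$.

A success followed by a failure takes $y>1$ to $(y-1)/G$. The segment $[s_k,y]$ survives $k$ such pairs and two more failures. For $k\ge1$, the segment $[s_{k-1},s_k]$ survives $k-1$ pairs, then a success that leads to position $1/(Gb)<1$, and then two failures. Both sequences end at positive positions. Since $s_k\le kG^{k-1}$, (3.2) gives

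$$\eta(y)\le(k\mu^{-2k-1}+\mu^{-2k-2})R.$$

At $\mu=\sqrt\varphi$ the coefficient is below $0.87$ for $k=0,1$ and decreases for $k\ge1$. It is smaller for larger $\mu$. This contradicts $R>0$. ∎

## 4. Parallel Search: The Algorithm

The construction uses the alternating gaps of classical block search [3–5] for $p-1$ processors. The remaining processor probes the far end of the range and triggers expansion.

**Proposition 4.1.** Let $p\ge2$, $g>1$ and $u=u(p-1)$. Take $\sigma_0=1$, $a_0=0$, and

$$a_j-a_{j-1}=\begin{cases}1,&j\text{ odd},\\ u,&j\text{ even},\end{cases}\qquad \gamma_j=\frac{(-1)^{j+1}}u\quad(j<p),\qquad\gamma_p=g.$$

This algorithm is convergent, has rate at least $u$, and satisfies

$$C(n)\le\log_gn+\log_un+O(1).$$

For large $g$ it has $K<2/\ln(\lceil p/2\rceil+1)$.

*Proof.* By (1.1), $a_p=\lfloor p/2\rfloor u+\lceil p/2\rceil=u^2$.

As long as only $p$ has won, the relative interval lies in $[-u,\infty)$. Suppose that $j<p$ wins from an interval in this half-line. Measured from $a_j$, the remaining interval lies in $[-u,1]$ if $j$ is even, and in $[-1,u]$ if $j$ is odd. Division by $\gamma_j$ maps either interval onto $[-u,u^2]$. Since $a_p=u^2$, index $p$ never wins again, and every later round divides $|\sigma|$ by $u$.

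If $p$ wins exactly $k\ge1$ times, then $s>g^{k-1}a_{p-1}\ge g^{k-1}$. So $k\le\log_gn+1$ in all cases. For $m>k$ we have

$$|I_m|\le(u+u^2)g^ku^{-(m-k)}.$$

This proves the bounds on the rate and cost. The last assertion follows from $u^2>\lceil p/2\rceil+1$. ∎

## 5. Parallel Search: Basic Inequalities

After the scan, processor $p$ in Proposition 4.1 does no useful work. One might try to use it by letting the interval extend beyond $a_p$. But a win of $p$ spends a round without shortening the step. The region so gained is therefore a copy of a region around the incumbent that must be resolved ahead of schedule. We now compare this gain with the loss near the incumbent.

Fix a convergent algorithm and a feasible $\mu>2$.

### 5.1. One Level

For $\theta>0$, the set $B(\theta)=\{y:\psi(y)\le\theta\}$ is an interval that contains $0$ and lies in $[-\theta,\theta]$. Let $\theta b_-(\theta)$ and $\theta b_+(\theta)$ be the lengths of its negative and positive parts. Put

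$$t(\theta)=b_-(\theta)+b_+(\theta),\qquad T=\sup_\theta t(\theta),\qquad h=T/\mu,$$

$$M_\pm=\sup_\theta b_\pm(\theta),\qquad M=\max(M_-,M_+).$$

Feasibility gives $0<M_\pm\le1$. Also $M\le T\le2M$.

Call $j$ *active* at level $\theta$ if $j=c$ or $a_j$ is an interior point of $B(\theta)$. For active $j$, (2.1) gives

$$B(\theta)\cap[a_{j-1},a_{j+1}]\ \subseteq\ a_j+\gamma_j\,B\!\left(\frac{\theta}{\mu|\gamma_j|}\right). \tag{5.1}$$

Define the *pieces*

$$Y_j=\frac\mu\theta\,\bigl|B(\theta)\cap[a_{j-1},a_j]\bigr|,\qquad0\le j\le p+1.$$

Then $\mu b_-(\theta)=Y_0+\dots+Y_c$ and $\mu b_+(\theta)=Y_{c+1}+\dots+Y_{p+1}$.

**Proposition 5.1.** At every level:

1. $Y_j\le M$ and $Y_j+Y_{j+1}\le T$.
2. If $Y_{p+1}>0$, then $Y_p+Y_{p+1}\le t(\theta^*)$, where $\theta^*=\theta/(\mu|\gamma_p|)\le\theta/\mu$.
3. If $c=0$, then $Y_1\le h$.
4. If $c=p-1$, then $\min(Y_0,Y_{p-1})\le h$.

*Proof.* For every nonzero piece, the end nearer to $0$ is active. If $j$ is not active, one of $Y_j,Y_{j+1}$ vanishes. So (5.1) gives parts 1 and 2.

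If $c=0$, then $\mu b_-=Y_0\le T$ at every level, so $M_-\le h$. Since $\gamma_0<0$, (5.1) gives $Y_1\le M_-$.

If $c=p-1$, then $\mu b_+=Y_p+Y_{p+1}\le T$, so $M_+\le h$. If $\gamma_0<0$, then $Y_0\le M_+$. If $\gamma_{p-1}<0$, then $Y_{p-1}\le M_+$. Otherwise the algorithm is of Type I and $\gamma_{p-1},\gamma_p>0$. In that case $Y_p,Y_{p+1}\le M_+$ at every level, so $\mu M_+\le2M_+$, which is impossible. ∎

### 5.2. Two Levels

Let $\theta'\le\theta/\mu$. The indices active at level $\theta'$ form a range $i,\dots,k$ that contains $c$. They are also active at level $\theta$. Put

$$Z_j=\frac1{\theta'}\bigl|B(\theta')\cap[a_{j-1},a_j]\bigr|,\qquad W_j=Z_j+Z_{j+1},$$

$$Z=t(\theta')=Z_i+\dots+Z_{k+1}.$$

We have

$$Z_j\le M/\mu,\qquad W_j\le h,\qquad Y_j\le Z_j\quad(i<j\le k). \tag{5.2}$$

The first two bounds are Proposition 5.1(1) at level $\theta'$. The third holds because these gaps lie entirely in $B(\theta')$ and $\mu/\theta\le1/\theta'$.

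Define

$$D=Y_0+\dots+Y_{p-1}+Z.$$

By Proposition 5.1(2),

$$\mu t(\theta)\le D\qquad\text{if }Y_{p+1}>0\text{ and }\theta'=\theta^*. \tag{5.3}$$

**Proposition 5.2.** The number $D$ is at most the sum of the list

$$Y_0,\dots,Y_i,\quad W_i,\dots,W_k,\quad Y_{k+1},\dots,Y_{p-1}. \tag{5.4}$$

The list has $p+1$ terms if $k<p$, and $p+2$ terms if $k=p$. In the latter case the bound remains true with $W_p$ replaced by $Z_{p+1}$. Moreover,

$$Y_{c+1}+\dots+Y_k+Z\le W_0+\dots+W_k. \tag{5.5}$$

*Proof.* Apply (5.2) to the identities

$$\sum_{j=i}^kW_j=Z+\sum_{j=i+1}^kZ_j,\qquad\sum_{j=0}^kW_j=Z+\sum_{j=1}^kZ_j.$$

If $k=p$, the extra copy of $Z_p$ is not needed, because $Y_p$ does not occur in $D$. ∎

## 6. Optimality of Parallel Search

**Proposition 6.1.** Let $p\ge4$. Every convergent single-mode algorithm with growth factor $g$ satisfies

$$\lambda\le u(p-1),\qquad K\ge\frac1{\ln g}+\frac1{\ln u(p-1)}.$$

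For every $g>1$, the algorithm of Proposition 4.1 attains both bounds.

By Propositions 2.3 and 4.1, it suffices to show that no $\mu>u(p-1)$ is feasible. Suppose that such a $\mu$ is feasible.

### 6.1. Odd Number of Processors

Let $p=2r+1$, so that $\mu>r+1\ge3$. Define

$$Q=\sup_{\theta'\le\theta/\mu}\Bigl(\max\{b_-(\theta),b_+(\theta)\}+\frac{t(\theta')}\mu\Bigr),\qquad N=\max(T,Q).$$

Then $0<N<\infty$ and $3h\le N$. For $i\le j\le k$, apply (5.1) at both $\theta$ and $\theta'$. This preserves the ratio of the levels, so

$$\max(Y_j,Y_{j+1})+W_j\le Q. \tag{6.1}$$

Hence any two consecutive terms of (5.4) have sum at most $N$.

**Step 1: $D\le(r+1)N$ whenever $\theta'\le\theta/\mu$.**

- If $k<p$, split the $2r+2$ terms of (5.4) into consecutive pairs.
- If $k=p$ and $i\le p-2$, the last three terms total at most $3h\le N$. Pair the other $2r$ terms.
- If $k=p$ and $i=p-1$, then $c=p-1$. Proposition 5.1(4) gives $Y_0+\dots+Y_{p-1}\le rT+h$. The two remaining terms add at most $2h$.

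**Step 2: $\mu T\le(r+1)N$.** If $Y_{p+1}=0$, then $\mu t(\theta)$ is a sum of $2r+2$ consecutive pieces, so it is at most $(r+1)T$. Otherwise use (5.3) and Step 1.

**Step 3: $\mu Q\le(r+1)N$.** Since $c\le p-1$, we have $\mu b_-(\theta)+Z\le D$. It remains to bound $\mu b_+(\theta)+Z$.

If $Y_{p+1}=0$, then (5.5) bounds it by

$$W_0+\dots+W_k+Y_{k+1}+\dots+Y_p.$$

These $2r+2$ terms form $r+1$ consecutive pairs, each at most $N$.

Let $Y_{p+1}>0$. We may replace $\theta'$ by $\theta^*$ if that increases $Z$. Proposition 5.1(2) then gives

$$\mu b_+(\theta)+Z\le Y_{c+1}+\dots+Y_{p-1}+2Z.$$

If $k=p$, the right side is at most $3Z\le3N\le(r+1)N$, by (5.2). If $k<p$, use (5.5) and $Z\le\lceil k/2+1\rceil h$ to bound it by

$$\lceil k/2+1\rceil h+W_0+\dots+W_k+Y_{k+1}+\dots+Y_{2r}.$$

For even $k$, this is at most

$$(3k/2+2)h+(r-k/2)N\le(r+1)N.$$

For odd $k$, pair $W_k$ with $Y_{k+1}$ by (6.1), and pair the remaining pieces. The sum is at most

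$$\frac{3(k+1)}2\,h+\Bigl(r-\frac{k-1}2\Bigr)N\le(r+1)N.$$

Steps 2 and 3 give $\mu N\le(r+1)N$, a contradiction.

### 6.2. Even Number of Processors

Let $p=2r$ with $r\ge2$. The number $u=u(p-1)$ satisfies $u=r+r/u$ and $u>r+1/2$. Put $\overline M=rT/\mu$. Since $\mu>u$,

$$2h\le T,\qquad 2h\le\overline M,\qquad\overline M+3h\le2T,\qquad2h+\overline M/\mu\le T. \tag{6.2}$$

The third inequality is $r+3\le2\mu$, and the fourth is $2+r/\mu\le\mu$.

By Proposition 5.1(1), a run of $2d$ consecutive pieces totals at most $dT$. A run of $2d+1$ pieces totals at most $dT+M$.

**Step 1: $M\le\overline M$.** Each of $\mu b_\pm(\theta)$ is a sum of at most $2r$ consecutive pieces, and so is at most $rT$. The only exception is $\mu b_+(\theta)$ when $c=0$ and $Y_{p+1}>0$. In that case take $\theta'=\theta^*$, so that

$$\mu b_+(\theta)\le Y_1+\dots+Y_{p-1}+Z.$$

We bound the right side according to $k$.

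- If $k=0$, then $Z\le h$ and $Y_1\le h$. The sum is at most $2h+(r-1)T\le rT$.
- If $k=p$, it is at most $2Z\le rT$.
- If $k$ is odd, (5.5) bounds it by $(k+1)h+\frac{2r-1-k}2T\le rT$.
- If $k$ is even and $2\le k\le p-2$, (5.5) bounds it by $3h+(r-2)T+M\le rT+M-\overline M$.

Since $rT=\mu\overline M$, we obtain $\mu(M-\overline M)\le\max(0,M-\overline M)$. Hence $M\le\overline M$.

**Step 2: $\mu T\le rT+\overline M$.** If $Y_{p+1}=0$, then $\mu t(\theta)$ is a sum of $2r+1$ consecutive pieces, and Step 1 gives the bound.

Otherwise use (5.3). Let $q=k-i+1$ be the number of terms $W_j$ in (5.4). Any two of these terms total at most $T$.

- If $q=1$, then $D\le rT+h$.
- If $k<p$ and $q$ is even, exactly one of the two runs of pieces in (5.4) has odd length. So $D\le rT+\overline M$.
- If $k<p$ and $q\ge3$ is odd, the two runs total at most $\frac{2r-1-q}2T+2\overline M$. Here we use $T\le2\overline M$ when both lengths are even. So $D\le(r-2)T+2\overline M+3h$.
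- If $k=p$ and $q$ is even, there is one run, of length $2r+2-q$. So $D\le rT+2h$.
- If $k=p$ and $q\ge3$ is odd, replace $W_p$ by $Z_{p+1}$. This gives $D\le(r-1)T+\overline M+2h+\overline M/\mu$.

By (6.2), each bound is at most $rT+\overline M$.

Dividing the inequality of Step 2 by $T$ gives $\mu\le r+r/\mu$, that is, $\mu\le u$. This contradiction completes the proof of Proposition 6.1. ∎

## 7. Two and Three Processors

With few processors, the expanding probe can do useful work after the maximizer has been enclosed.

**Proposition 7.1.** We have $\rho(2)\ge\sqrt3>u(1)$ and $\rho(3)>2.04>u(2)$. Thus the hypothesis $p\ge4$ in Proposition 6.1 cannot be weakened.

The two algorithms follow, both with $\sigma_0=1$. They are verified in Appendix A2.

**Example 7.1.** For $p=2$, let $\mu=\sqrt3$ and take

$$(a_0,a_1,a_2)=(0,1,3),\qquad(\gamma_0,\gamma_1,\gamma_2)=(-1/3,\ 1/3,\ 1).$$

**Example 7.2.** For $p=3$, let $\mu\in(2.04,2.05)$ be a root of

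$$\mu^5-2\mu^4+\mu^3-2\mu^2-\mu+1=0. \tag{7.1}$$

The polynomial changes sign on this interval. Put $\beta_0=\mu/(\mu-1)$, $\beta_2=\mu^4$ and $\beta_1=(\beta_0+\beta_2)/2$. Take

$$(a_0,\dots,a_3)=(0,\ 1,\ 1+\beta_1/\mu,\ 1+\beta_1/\mu+\mu),$$

$$(\gamma_0,\dots,\gamma_3)=(-\mu^{-2},\ \mu^{-1},\ -\mu^{-1},\ 1).$$

**Remark 7.1.** The exact values of $\rho(2)$ and $\rho(3)$ remain open. Our lower bounds concern the algorithms of Definition 1.2. They do not cover randomized rules, or rules that also use older values or the order of the losing probes.

## 8. References

[1] B. S. Verkhovsky, "Parallel Minimax Searching Algorithm for Extremum of Unimodal Unbounded Function," *Int. J. Communications, Network and System Sciences*, Vol. 4, 2011, pp. 549-561.

[2] J. Kiefer, "Sequential Minimax Search for a Maximum," *Proceedings of the American Mathematical Society*, Vol. 4, 1953, pp. 502-506.

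[3] M. Avriel and D. J. Wilde, "Optimal Search for a Maximum with Sequences of Simultaneous Function Evaluations," *Management Science*, Vol. 12, 1966, pp. 722-731.

[4] R. M. Karp and W. L. Miranker, "Parallel Minimax Search for a Maximum," *Journal of Combinatorial Theory*, Vol. 4, 1968, pp. 19-35.

[5] M. Avriel and D. J. Wilde, "Golden Block Search for the Maximum of Unimodal Functions," *Management Science*, Vol. 14, 1968, pp. 307-319.

[6] J. L. Bentley and A. C.-C. Yao, "An Almost Optimal Algorithm for Unbounded Searching," *Information Processing Letters*, Vol. 5, 1976, pp. 82-87.

[7] A. S. Goldstein and E. M. Reingold, "A Fibonacci Version of Kraft's Inequality Applied to Discrete Unimodal Search," *SIAM Journal on Computing*, Vol. 22, 1993, pp. 751-777.

[8] H. H. Rosenbrock, "An Automatic Method for Finding the Greatest or Least Value of a Function," *The Computer Journal*, Vol. 3, 1960, pp. 175-184.

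[9] T. G. Kolda, R. M. Lewis and V. Torczon, "Optimization by Direct Search: New Perspectives on Some Classical and Modern Methods," *SIAM Review*, Vol. 45, 2003, pp. 385-482.

[10] J. C. Lagarias, J. A. Reeds, M. H. Wright and P. E. Wright, "Convergence Properties of the Nelder–Mead Simplex Method in Low Dimensions," *SIAM Journal on Optimization*, Vol. 9, 1998, pp. 112-147.

[11] A. Auger and N. Hansen, "Linear Convergence on Positively Homogeneous Functions of a Comparison Based Step-Size Adaptive Randomized Search: the (1+1) ES with Generalized One-fifth Success Rule," arXiv:1310.8397, 2013.

[12] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, "Dynamical Search," Chapman & Hall/CRC, Boca Raton, 2000.

## Appendix

### A1. Inequalities Used in Section 3

**Proof of (3.7).** The values of $\alpha_1$ and $\alpha_2$ follow from the definition and from $\chi+w=\chi^2(\chi-1)$.

The left side of (3.1) is increasing and convex for $\chi\ge\varphi$. Hence $\chi$ is a concave function of $w\in[0,1]$, with end values $\varphi$ and $\tau$. The functions $\chi$, $\chi+w$ and $\sqrt\chi-1$ are concave and positive at $w=0$. Each is therefore at least $w$ times its value at $w=1$. In particular,

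$$(\sqrt\chi-1)(\chi+w)\ge(\sqrt\tau-1)(\tau+1)w^2\ge0.356\cdot2.839\,w^2\ge w^2.$$

For $k\ge2$ this gives

$$\frac{\alpha_{k+1}}{\alpha_k}=\frac1{\sqrt\chi}\Bigl(1+\frac{w^k}{d_k+\chi-1}\Bigr)\le\frac1{\sqrt\chi}\Bigl(1+\frac{w^2}{\chi+w}\Bigr)\le1.$$

By (3.1), $\alpha_5\le1$ is equivalent to $w^2+w^3+w^4\le\chi^2$. This holds because $\chi^2\ge\tau^2w^2\ge3w^2$.

**The range in Proposition 3.1.** The condition $\chi\le1+w$ is equivalent to $w^3+2w^2-w-1\ge0$. This polynomial is positive at $5/6$ and increasing on $[5/6,1]$.

**The strict inequality in Proposition 3.2.** The tangent at $w=0$ gives $\chi\le\varphi+w/(\varphi+2)$, so $\ln\chi-\ln\varphi<w/5$. Since $(\ln\varphi)^2>1/5$ and $\ln g<g/2$,

$$\frac2{\ln\varphi}-\frac2{\ln\chi}<2w<\frac1{\ln g}.$$

### A2. Proof of Proposition 7.1

For Example 7.1, put

$$J_0=[-2,3],\qquad J_1=[-3,6],\qquad J_2=[-3,9].$$

For Example 7.2, put

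$$J_0=[-\mu,\beta_0],\qquad J_1=[-\mu^2,\beta_1],\qquad J_2=[-\mu^2,\beta_2].$$

In the second example, (7.1) is equivalent to $a_3=\beta_2-\beta_1=\beta_1-\beta_0$. We also have $\mu(\beta_0-1)=\beta_0$, $\beta_0<2<a_2$, and $\beta_1>\mu^4/2>\mu^3$.

Substitution in (1.2) now gives Table A.1. Each entry contains the new relative interval. A dash means that the index cannot win.

**Table A.1.** Transitions of the relative interval.

| $p$ | Winner $j$ | $\mu\lvert\gamma_j\rvert$ | From $J_0$ | From $J_1$ | From $J_2$ |
|---|---|---|---|---|---|
| 2 | 0 | $\mu^{-1}$ | $J_1$ | $J_2$ | $J_2$ |
| 2 | 1 | $\mu^{-1}$ | $J_1$ | $J_1$ | $J_1$ |
| 2 | 2 | $\mu$ | – | $J_0$ | $J_1$ |
| 3 | 0 | $\mu^{-1}$ | $J_1$ | $J_2$ | $J_2$ |
| 3 | 1 | $1$ | $J_0$ | $J_1$ | $J_1$ |
| 3 | 2 | $1$ | – | $J_1$ | $J_1$ |
| 3 | 3 | $\mu$ | – | $J_0$ | $J_1$ |

If $s\le n$, an index other than $p$ wins within $O(n)$ rounds, and the first such win puts the relative interval inside $J_2$. From then on, follow the table and let $J_{\nu_m}$ be the entry reached after round $m$. In every transition, $\mu^{m+\nu_m}|\sigma_m|$ does not increase. Hence $E_m(n)=O(\mu^{-m})$ for every $n$. ∎
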